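\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{Tr}
\newcommand{\id}{\mathrm{id}}
\newcommand{\one}{\mathbb{I}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Qo}{Q^{(1)}}
\newcommand{\Po}{P^{(1)}}
\newcommand{\Do}{D^{(1)}_{\to}}
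\newcommand{\Ko}{K^{(1)}_{\to}}
\newcommand{\Cch}{\mathsf{C}_{\mathrm{ch}}}
\newcommand{\Cst}{\mathsf{C}_{\mathrm{st}}}

\title{The limits of complementarity bounds on superadditivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hirche and Leditzky bounded the superadditivity of quantum and private rates by rates of the complementary channel or state. We ask how far such bounds can be improved without reference to dimensions. For states, we consider one-way distillable entanglement and key, single-letter and regularized, of a state and its complement, and determine the closure of the joint range of these eight quantities. It is a polyhedral cone, described by the known bounds and one new inequality, applied to both the state and its complement. For channels the new inequality is false: every tuple allowed by the elementary relations, the Hirche--Leditzky bounds and their conjectured bound is approximated by finite-dimensional channels. Thus no continuous inequality among the eight quantities can go beyond that conjecture, which we neither prove nor use. In particular, a channel can have arbitrarily large quantum capacity while its private information and the quantum capacity of its complement are arbitrarily small. The main tool is a square-root bound on the quantum capacity that small symmetric side channels can activate in a half-rocket channel.
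\end{abstract}

\section{Overview and main results}

The quantum capacity $Q$ and private capacity $P$ of a channel are regularizations of the coherent information $\Qo$ and the private information $\Po$. The same relation holds between the one-way distillable entanglement $D_\to$ and key $K_\to$ of a state and their single-letter versions $\Do$ and $\Ko$ \cite{DW}. Regularized formulas can rarely be evaluated, so one would like to know what limits the gain from regularizing.

One answer involves the complementary channel $\cN^c$. Watanabe \cite{Wat} showed that all four channel quantities agree if $P(\cN^c)=0$. Hirche and Leditzky \cite[Corollary 2.4]{HL} gave quantitative bounds for all channels:
\begin{align}
\Po(\cN)&\le \Qo(\cN)+\Qo(\cN^c), & P(\cN)&\le Q(\cN)+Q(\cN^c),\label{eq:HL1}\\
Q(\cN)&\le \Qo(\cN)+P_E(\cN^c), & P(\cN)&\le \Po(\cN)+Q(\cN^c)+P_E(\cN^c).\label{eq:HL2}
\end{align}
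Here $P_E(\cN)=\sup\{I(R:B)-I(R:E)\}$, where the supremum is over all inputs with a quantum reference $R$. They conjectured \cite[Conjecture 2.9]{HL} that $P_E$ can be replaced by the private capacity:
\begin{align}
Q(\cN)&\le \Qo(\cN)+P(\cN^c),\label{eq:conj1}\\
P(\cN)&\le \Po(\cN)+Q(\cN^c)+P(\cN^c)\le \Po(\cN)+2P(\cN^c).\label{eq:conj2}
\end{align}
For states they proved the analogues of \eqref{eq:HL1}, \eqref{eq:conj1} and \eqref{eq:conj2} \cite[Section 3]{HL}.

There are many ways in which these bounds might be improved. The constants might be too large, a smaller rate such as $Q(\cN^c)$ might already control superadditivity, or there might be inequalities of a different form. To treat these questions together, we define the \emph{profile} of a channel as
\begin{equation}
(q_1,p_1,q,p\mid q_1',p_1',q',p')=\big(\Qo(\cN),\Po(\cN),Q(\cN),P(\cN)\,\big|\,\Qo(\cN^c),\Po(\cN^c),Q(\cN^c),P(\cN^c)\big).
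\end{equation}
The profile of a state is defined in the same way from $\Do,\Ko,D_\to,K_\to$. The \emph{mirror image} of a statement is obtained by exchanging primed and unprimed symbols. Let $\Cch\subset\mathbb R^8$ be the cone given by
\begin{gather}
0\le q_1\le p_1\le p,\qquad q_1\le q\le p,\label{eq:A}\\
p_1\le q_1+q_1',\qquad p\le q+q',\label{eq:B}\\
q\le q_1+p',\label{eq:C}
\end{gather}
and their mirror images. Let $\Cst\subset\Cch$ be the subcone on which
\begin{equation}
q+q_1'\le p_1+p'\label{eq:D}
\end{equation}
and its mirror image also hold. All systems in this paper are finite-dimensional, with no bound on the dimension.

\begin{theorem}\label{thm:states}
The closure of the set of profiles of bipartite states is $\Cst$.
\end{theorem}

\begin{theorem}\label{thm:channels}
The closure of the set of profiles of channels contains $\Cch$.
\end{theorem}

Up to mirror images, the state bounds of \cite{HL} therefore admit exactly one improvement in terms of these eight quantities:
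\begin{equation}
D_\to(\rho)\le \Ko(\rho)-\Do(\rho^c)+K_\to(\rho^c).
\end{equation}
This inequality is easy to prove. The work lies in showing that every other continuous, dimension-independent inequality is then redundant. For channels, \eqref{eq:D} fails, and every valid inequality of this kind follows from \eqref{eq:A}--\eqref{eq:C}. The inclusion in Theorem~\ref{thm:channels} is an equality if and only if the conjecture \eqref{eq:conj1} holds. None of our proofs depends on that conjecture.

Two rays of both cones deserve mention. The ray through $(0,0,1,1\mid0,0,0,1)$ shows that superadditivity can be arbitrarily large even for channels that are $\epsilon$-regularized more capable, meaning $Q(\cN^c)\le\epsilon$. Our channels for this ray also saturate both bounds in \eqref{eq:HL2} in the limit. The ray through $(0,0,1,2\mid0,0,1,1)$ shows that the factor $2$ in \eqref{eq:conj2} and in its state version cannot be lowered.

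Earlier examples concern individual gaps. A large separation of $P$ from $Q$ is achieved by the half-rocket channel \cite{LLSS} and by generalized direct sums \cite{WZ}, and equality in \eqref{eq:HL1} has been obtained in a low-noise setting \cite{LN}. Large nonadditivity arises from pairing a randomized channel with an erasure channel \cite{LWZG,SS}. It can persist for many channel uses \cite{ES}, and it can occur for a channel and its complement at once \cite{SiS}. This last work is the closest to ours. The case of exactly vanishing private capacity has recently been studied in \cite{ZW,H26}. To our knowledge, no earlier construction prescribes the single-letter and regularized rates on both sides.

The difficulty is that an erasure channel helps the environment too. If its dimension is unrestricted, it turns at least half of $P(\cN^c)$ into quantum capacity \cite{SY}, whereas the first ray above requires $Q(\cN^c)\ll P(\cN^c)$. We use many small erasure channels instead. Section~\ref{sec:blocks} introduces simple circuits on $m$-qubit registers, whose capacities grow by only $o(m)$ under such assistance. Section~\ref{sec:lock} places a lock in front of a circuit. The lock hides a chosen part of the circuit from the single-letter formulas, and $O(m)$ small erasure channels open it. Sections~\ref{sec:channels} and~\ref{sec:states} combine locked circuits to prove the two theorems, and Section~\ref{sec:outlook} lists open problems.

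\section{Building blocks and their capacities}\label{sec:blocks}

\subsection{Definitions and notation}

Logarithms are to base two. For a Hermitian operator $O$, we write $\{O>\lambda\}$ and $\{O\le\lambda\}$ for its spectral projectors. With $I_c(\rho,\cN)=H(\cN(\rho))-H(\cN^c(\rho))$, we have
\begin{equation}\label{eq:def}
\Qo(\cN)=\max_\rho I_c(\rho,\cN),\qquad
\Po(\cN)=\max_{\{\lambda_x,\rho_x\}}\Big\{I_c\Big(\sum_x\lambda_x\rho_x,\cN\Big)-\sum_x\lambda_xI_c(\rho_x,\cN)\Big\}.
\end{equation}
A classical variable $\xi$ is \emph{public} if both the receiver and the environment get a copy. We may then condition on it, since $I_c=H(B|\xi)-H(E|\xi)$ and $I(R:B\xi)-I(R:E\xi)=I(R:B|\xi)-I(R:E|\xi)$. We use three standard facts.
\begin{itemize}
\item[(F1)] In a direct sum $\bigoplus_j\cN_j$ the sender chooses the public label $j$, and $\Qo$ and $\Po$ equal their maxima over the summands (see \cite{FW}). In a flagged mixture the public label is random, and $\Qo$ and $\Po$ are at most their averages. Both operations commute with taking complements.
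\item[(F2)] Write $\cN\preceq\cM$ if $\cN$ can be obtained from one use of $\cM$ by preprocessing, postprocessing and public forward communication. This relation is preserved by tensor products, and it implies $Q(\cN)\le Q(\cM)$ and $P(\cN)\le P(\cM)$.
\item[(F3)] $Q(\cN\otimes\id_d)=Q(\cN)+\log d$, by subadditivity of entropy.
\end{itemize}
A channel $\cS$ with output dimension $d_S$ is \emph{symmetric} if it has a Stinespring isometry into the symmetric subspace of $\mathbb C^{d_S}\otimes\mathbb C^{d_S}$. Then $\cS^c=\cS$. The $50\%$ erasure channel is an example.

Our building blocks act on registers of $m$ qubits, and we put $d=2^m$. Let $\theta=(\mathsf P_x,\mathsf P'_x)_{x\in\{0,1\}^m}$ be a public list of independent, uniformly random $m$-qubit Pauli operators. Given $\theta$, the blocks are the unitaries
\begin{align}
\cI&\colon\ |x\rangle\mapsto|x\rangle_B,\\
\cR&\colon\ |x,y\rangle\mapsto|x\rangle_B\otimes\mathsf P_x|y\rangle_E,\\
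\cZ&\colon\ |x,y,z\rangle\mapsto|x\rangle_B\otimes\mathsf P_x|y\rangle_E\otimes\mathsf P'_y|z\rangle_B .
\end{align}
The subscripts indicate who receives each register. The channel $\cR$ is a variant of the half-rocket channel \cite{LLSS}.

\subsection{A square-root bound for symmetric side channels}

\begin{theorem}\label{thm:sqrt}
There is a universal constant $c$ such that, for all $m,w\ge1$ and every symmetric channel $\cS$,
\begin{equation}
Q(\cR\otimes\cS^{\otimes w})\le\kappa(w,d_S):=c\sqrt w\,\log(2wd_S).
\end{equation}
\end{theorem}

The bound does not depend on $m$. We begin with a lemma that adapts the polynomial method of Kondra et al.\ \cite{KBK}, who used it to prove a strong converse for antidegradable channels.

\begin{lemma}\label{lem:test}
There is a universal constant $c_0$ with the following property. Let $n,w\ge1$ and $M=(2wd_S)^{c_0n\sqrt w}$. Let $\sigma_{RW}$ be an output state of $\id_R\otimes\cS^{\otimes nw}$. Then every projector $\Theta_{RW}$ with $\tr_R\Theta\le\one/M$ satisfies $\tr\Theta\sigma\le2\cdot8^{-n}$.
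\end{lemma}

\begin{proof}
First let $\Theta_1=\sum|a\rangle\langle b|\otimes Y_{ab}$ and $\Theta_2=\sum|b\rangle\langle c|\otimes Z_{bc}$ be projectors on $RW$ and $RW'$ whose partial traces over $R$ are at most $\one/M$. These partial traces equal $\sum Y_{ab}^\dagger Y_{ab}$ and $\sum Z_{bc}Z_{bc}^\dagger$. For unit vectors $\psi=\sum|a\rangle\psi_a$ and $\varphi=\sum|c\rangle\varphi_c$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:mono}
|\langle\psi|\Theta_1\Theta_2|\varphi\rangle|=\Big|\sum_{a,b,c}\langle Z_{bc}^\dagger\psi_a|Y_{ab}\varphi_c\rangle\Big|\le1/M .
\end{equation}

Put $N=nw$, and let $W'$ be the environment of $\cS^{\otimes N}$. Let $F_S$ swap $W_i$ with $W_i'$ for all $i\in S$, and let $F$ be the full swap. The state on $RWW'$ is supported on $\Pi=\prod_i(\one+F_{\{i\}})/2$. Since $\Pi=\Pi F$,
\begin{equation}
\tr\Theta\sigma\le\|\Theta\Pi\Theta\|=\|\Theta\Pi\Theta'\|,\qquad\text{where }\Theta'=F\Theta F\text{ acts on }RW'.
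\end{equation}
The AND function of $N$ bits can be approximated uniformly to error $\eta\le1/3$ by a real polynomial of degree $O(\sqrt{N\log(1/\eta)})$ \cite{BCWZ,dW}. Taking $\eta=8^{-n}$, we find $r=O(n\sqrt w)$ with $n\le r\le N$, and coefficients $g_S$, such that $\|\Pi-\sum_{|S|\le r}g_SF_S\|\le8^{-n}$. Parseval's identity gives $|g_S|\le2$, and there are at most $(3w)^r$ terms.

We have $F_S=d_S^{-|S|}\sum_U U_W\otimes U^\dagger_{W'}$, where $U$ runs over the $d_S^{2|S|}$ Weyl operators on the sites in $S$. Conjugation by a unitary on $W$ or $W'$ preserves the hypothesis of \eqref{eq:mono}. Hence $\|\Theta F_S\Theta'\|\le d_S^{|S|}/M$, and $\tr\Theta\sigma\le8^{-n}+2(3wd_S)^r/M$. The last term is at most $8^{-n}$ if $c_0$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sqrt}]
Fix an input to $n$ uses of $\cR\otimes\cS^{\otimes w}$. Let $X=X_1\cdots X_n$ and $Y=Y_1\cdots Y_n$ be the first and second registers of the copies of $\cR$. Dephasing $X$ and applying $\cS^{\otimes nw}$ gives a state $\sigma=\sum_x|x\rangle\langle x|\otimes\sigma^x_{YW}$. Dephasing does not decrease entropy, so the receiver's entropy given $\theta$ is at most $H(\sigma_{XW})$. Since $\cS^c=\cS$, the state of the environment given $\theta$ is
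\begin{equation}
\omega_\theta=\Lambda(\sigma),\qquad\Lambda=\Lambda_1\otimes\dots\otimes\Lambda_n\otimes\id_W,\qquad
\Lambda_i(|x_i\rangle\langle x_i|\otimes O)=\mathsf P^{(i)}_{x_i}O\,\mathsf P^{(i)\dagger}_{x_i}.
\end{equation}
With $M$ as in Lemma~\ref{lem:test}, it suffices to show, uniformly in the input, that
\begin{equation}\label{eq:goal}
H(\sigma_{XW})\le\Ex_\theta H(\omega_\theta)+\log(16^nM)+2+o(1)\qquad(n\to\infty).
\end{equation}
We do so by comparing spectra.

\emph{Step 1: truncation.} Fix $\lambda>0$. Put $\Pi^x=\{\sigma^x_W\le\lambda\}$, $\tau^x=\Pi^x\sigma^x\Pi^x$ and $\tau=\sum_x|x\rangle\langle x|\otimes\tau^x$. Then $f(\lambda):=\tr\tau$ is the sum of those eigenvalues of $\sigma_{XW}$ that are at most $\lambda$.

For $T\subseteq[n]$, let $\Theta=\{\tau^x_{Y_TW}>M\lambda\}$. From $\Theta\le\tau^x_{Y_TW}/(M\lambda)$ we get $\tr_{Y_T}\Theta\le\one/M$ and $\Theta=\Pi^x\Theta\Pi^x$. Lemma~\ref{lem:test} gives $\tr\Theta\tau^x=\tr\Theta\sigma^x\le2\cdot8^{-n}\tr\sigma^x$. Splitting each $\tau^x_{Y_TW}$ along $\Theta$ and summing over $x$, we obtain
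\begin{equation}\label{eq:split}
\tau_{X_TY_TW}=O_T+\Delta_T,\qquad\|O_T\|_2^2\le\|O_T\|\le M\lambda d^{\,n-|T|},\qquad\|\Delta_T\|_1\le2\cdot8^{-n}.
\end{equation}
Both terms are positive, classical on $X_T$, and independent of $\theta$.

\emph{Step 2: a mean-zero expansion.} We use the expansion of \cite{CW,CGB}, which allows each $T$ to be treated separately. The mean of $\Lambda_i$ replaces its input by $\one/d$. With $\Lambda^\circ_T=\bigotimes_{i\in T}(\Lambda_i-\Ex\Lambda_i)$,
\begin{equation}
\Lambda(\tau)=\sum_{T\subseteq[n]}\Lambda_T^\circ(\tau_{X_TY_TW})\otimes(\one/d)^{\otimes(n-|T|)}.
\end{equation}
We have $\|\Lambda_T^\circ(\Delta_T)\|_1\le2^{|T|}\|\Delta_T\|_1$. We also have $\Ex\|\Lambda_T^\circ(O_T)\|_2^2\le\|O_T\|_2^2$. Indeed, on the block of a fixed $x_T$, the map is an orthogonal projection in the Hilbert--Schmidt inner product followed by a unitary conjugation. The cross term of two blocks with $x_i\ne x_i'$ vanishes when averaged over $\mathsf P^{(i)}_{x_i}$.

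By \eqref{eq:split}, it follows that $\Lambda(\tau)=O+\Delta$ with $\Ex\|O\|_2\le2^n\sqrt{M\lambda}$ and $\|\Delta\|_1\le2(3/8)^n$. The projector $\Gamma_\theta=\{\omega_\theta>16^nM\lambda\}$ has rank at most $1/(16^nM\lambda)$. Therefore $\Ex\tr\Gamma_\theta\Lambda(\tau)\le3\cdot2^{-n}$.

\emph{Step 3: from spectra to entropies.} Split the identity into $\sum_x|x\rangle\langle x|\otimes\Pi^x$ and its complement, and insert this into $\|\Lambda^\dagger(\Gamma_\theta)^{1/2}\sigma^{1/2}\|_2$. The triangle inequality gives
\begin{equation}
\sqrt{\tr\Gamma_\theta\omega_\theta}\le\sqrt{1-f(\lambda)}+\sqrt{\tr\Gamma_\theta\Lambda(\tau)} .
\end{equation}
Squaring and averaging yields
\begin{equation}\label{eq:dom}
f(\lambda)\le\Ex\tr\big[\omega_\theta\{\omega_\theta\le16^nM\lambda\}\big]+6\cdot2^{-n/2}.
\end{equation}
For any state, $H(\omega)=\int_0^\infty\tr[\omega\{\omega\le2^{-h}\}]\,dh$. Let $h_0=\log|XW|$, which is linear in $n$. Since $f(2^{-h})\le2^{h_0-h}$, the range $h>h_0$ contributes at most $2$ to $H(\sigma_{XW})$. Integrating \eqref{eq:dom} with $\lambda=2^{-h}$ over $0\le h\le h_0$ gives \eqref{eq:goal}.
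\end{proof}

\subsection{Capacity bounds for circuits}

A \emph{circuit} $\cM$ is a tensor product of copies of $\cI,\cR,\cZ$ and their complements. Given the public randomness $\theta$, it is a unitary $U_\theta\colon C\to B\otimes E$. A set $J$ of input registers is \emph{initial} if it meets every block in an initial segment of the order $x,y,z$. Let $b(J)$ and $e(J)$ count the registers outside $J$ that go to $B$ and to $E$, and put $\phi(J)=b(J)-e(J)$. The form of the blocks gives the following property.
\begin{itemize}
\item[($\star$)] If $J$ is initial, then $U_\theta$ maps the subspace with fixed basis values on $J$ onto a product subspace $B'\otimes E'$, with $\dim B'=d^{b(J)}$ and $\dim E'=d^{e(J)}$.
\end{itemize}
In particular, the maximally mixed state on this subspace has coherent information $m\phi(J)$. Define
\begin{equation}\label{eq:comb}
q=\max_J\phi(J),\quad p=\max_{J\subseteq J'}\{\phi(J)-\phi(J')\},\quad
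q'=-\min_J\phi(J),\quad p'=\max_{J\subseteq J'}\{\phi(J')-\phi(J)\},
\end{equation}
where $J$ and $J'$ run over initial sets. These numbers add over blocks, and complementation exchanges $(q,p)$ with $(q',p')$. Their values are as follows.
\begin{center}
\begin{tabular}{clc}
\toprule
Block & $\phi$ on growing initial sets & $(q,p,q',p')$\\\midrule
$\cI$ & $1,0$ & $(1,1,0,0)$\\
$\cR$ & $0,-1,0$ & $(0,1,1,1)$\\
$\cZ$ & $1,0,1,0$ & $(1,1,0,1)$\\\bottomrule
\end{tabular}
\end{center}

\begin{proposition}\label{prop:circuit}
Let $\cM$ be a circuit with $n$ blocks and let $\cS$ be symmetric. For all $N\ge0$ and $w\ge1$,
\begin{equation}
Q(\cM\otimes\cS^{\otimes N})\le mq+\delta,\qquad P(\cM\otimes\cS^{\otimes N})\le mp+2\delta,\qquad\delta=(n+\lceil N/w\rceil)\,\kappa(w,d_S).
\end{equation}
\end{proposition}

\begin{proof}
The block $\cI^c$ has no output and can be deleted. We simulate three other blocks.
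\begin{itemize}
\item $\cR^c\preceq\cI$: the sender applies the unitary herself, publishes $\theta$, and sends the second register.
\item $\cZ\preceq\cI\otimes\cR$: she applies the controlled $\mathsf P'_y$ herself and publishes that list. She then sends $z$ through $\cI$ and $(x,y)$ through $\cR$.
\item $\cZ^c\preceq\cR$: she measures and publishes $x$, and sends $(y,z)$ through $\cR$. The receiver samples the list $(\mathsf P_x)_x$, applies $\mathsf P_x$, and discards $x$.
\end{itemize}
Thus $\cM\otimes\cS^{\otimes N}\preceq\cI^{\otimes q}\otimes(\cR\otimes\cS^{\otimes w})^{\otimes(n+\lceil N/w\rceil)}$. The bound on $Q$ follows from (F2), (F3) and Theorem~\ref{thm:sqrt}.

For $P$, first delete the blocks $\cI^c$. This changes neither $P$ nor $p$. All other blocks satisfy $p=q+q'$. Now apply $P(\cN)\le Q(\cN)+Q(\cN^c)$ and use the bound on $Q$ twice.
\end{proof}

\section{Hiding capacities from the single-letter formulas}\label{sec:lock}

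\subsection{Locked circuits}

\begin{definition}
A \emph{marked circuit} is a circuit with a chain $\emptyset=J_0\subsetneq\dots\subsetneq J_t$ of initial sets. These sets and the set of all registers are called \emph{visible}. The numbers $q_1,p_1,q_1',p_1'$ are defined as in \eqref{eq:comb}, using visible sets only. Together with \eqref{eq:comb}, they form the \emph{nominal profile}. The marked circuit is \emph{admissible} if $t=0$, or if $p_1=\min\{p,q_1+q_1'\}$ and $p_1'=\min\{p',q_1+q_1'\}$.
\end{definition}

We now turn a marked circuit into a channel. Public random unitaries that are undone with the help of an erasure channel appear in \cite{LWZG,SS}. Our channel and its second-moment analysis are also modeled on random tensor networks \cite{RTN}. We use a Reed--Solomon code so that the lock can be opened in small pieces.

Let the circuit have $\ell$ registers, and let $m\ge4\ell$. In this section, implicit constants depend only on $\ell$. Let $\FF$ be the smallest field of characteristic two with $|\FF|\ge m^2$. Read the $m$ bits of a register as the coefficients of a polynomial, and evaluate it at $4m$ fixed distinct points of $\FF$. Any $m$ of these \emph{shares} determine the register. A basis input $u$ of the circuit thus has $k=4\ell m\le|\FF|$ shares $f_1(u),\dots,f_k(u)$. Define an isometry $L\colon C\to A=A_0A_1\cdots A_kA_*$ by
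\begin{equation}
L|u\rangle=|\FF|^{-k/2}\sum_{r\in\FF^k}|u,r\rangle_{A_0}\otimes\bigotimes_{i=1}^k|f_i(u),r_i\rangle_{A_i}\otimes|u_{J_t}\rangle_{A_*}.
\end{equation}
All these systems consist of qubits, and $A_*$ is trivial if $t=0$.

Let $V=V_0\otimes\dots\otimes V_k\otimes V_*$ range over the following finite group. The factors $V_0,\dots,V_k$ are Clifford unitaries. The factor $V_*$ is a permutation of the basis times a diagonal matrix with entries in $\{\pm1,\pm\mathrm i\}$. The permutation is required to preserve, for each $j$, the equivalence relation $a_{J_j}=a'_{J_j}$ on basis labels. For $\xi=(V,\theta)$ put
\begin{equation}
G_\xi=\sqrt{|A|/|C|}\;U_\theta L^\dagger V\colon\ A\to B\otimes E .
\end{equation}
We write $\Ex_\xi$ for the uniform average. The group contains all Pauli operators on $A$, so $\Ex_\xi G_\xi^\dagger G_\xi=\one$. The $G_\xi$ therefore define an instrument. The \emph{locked circuit} $\cG$ applies this instrument, makes $\xi$ public, and gives $B$ to the receiver and $E$ to the environment.

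We have $\cG\preceq\cM$, and $\cG^c$ is the locked version of $\cM^c$. Moreover, $\cG$ is \emph{covariant}. By this we mean that a finite group acts irreducibly on the input, and that its elements change the outputs of the channel and of its complement only by unitary conjugation. Here these unitaries relabel $V$. Erasure channels are covariant, and so are tensor products of covariant channels.

\subsection{Single-letter quantities}

Write $b_j=b(J_j)$, $e_j=e(J_j)$ and $\mu_j=\min\{b_j,e_j\}$. For an input $\rho$, let $a$ be distributed as the outcome of a basis measurement of $A_*$. Let $\pi_j(a)$ be the probability that an independent sample agrees with $a$ on $J_j$.

\begin{lemma}\label{lem:entropy}
For every input $\rho$ of $\cG$,
\begin{equation}
\Ex_a\min_j\{m\mu_j-\log\pi_j(a)\}-\log(64(t+1))\le H(B|\xi)\le\Ex_a\min_j\{mb_j-\log\pi_j(a)\}+O(\log m).
\end{equation}
The same holds for $H(E|\xi)$, with $e_j$ in place of $b_j$.
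\end{lemma}

\begin{proof}
\emph{Lower bound.} Put $\omega_\xi(\rho)=\tr_EG_\xi\rho G_\xi^\dagger$. Let $\hat\pi_j=\sum_a\pi_j(a)|a\rangle\langle a|_{A_*}$, extended by the identity to $A$. We claim that
\begin{equation}\label{eq:second}
\Ex_\xi\,G_\xi^\dagger(\omega_\xi(\rho)\otimes\one_E)G_\xi\le64\sum_jd^{-\mu_j}\hat\pi_j .
\end{equation}
Fix $\theta$ and use $U_\theta$ to identify $C$ with $B\otimes E$. The expectation of the left side in a state $\sigma$ is
\begin{equation}\label{eq:swap}
\frac{|A|^2}{|C|^2}\tr\big[L^{\dagger\otimes2}\,\Omega\,L^{\otimes2}F_B\big],\qquad\Omega=\Ex_VV^{\otimes2}(\rho\otimes\sigma)V^{\dagger\otimes2},
\end{equation}
where $F_B$ swaps the two copies of $B$.

Let $F_i$ swap the two copies of $A_i$. Let $\Pi_j$ project onto the pairs $|a,a'\rangle$ in $A_*\otimes A_*$ for which $j$ is the largest index with $a_{J_j}=a'_{J_j}$. The Clifford group is a $2$-design \cite{DLT}. On $A_*\otimes A_*$, the random phases remove all matrix entries except those at the positions occupied by $\one$ and $F_*$. The allowed permutations are transitive on the pairs belonging to each $\Pi_j$. Hence $\Omega$ is a convex combination of states proportional to
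\begin{equation}\label{eq:sector}
\Pi_j\prod_{i\in\{0,\dots,k,*\}}(\one\pm F_i).
\end{equation}
The total weight of index $j$ is $\tr[(\rho\otimes\sigma)\Pi_j]\le\tr\sigma\hat\pi_j$. Each nonzero operator \eqref{eq:sector} has trace at least $\frac14|A|^2d^{-|J_j|}$. This follows from $\tr\Pi_j\ge\frac12|A_*|^2d^{-|J_j|}$ and $\prod_{i=0}^k(1-1/|A_i|)\ge\frac12$.

Expand \eqref{eq:sector} into terms $\pm\Pi_jF_S$, with $F_S=\prod_{i\in S}F_i$. Suppose first that $0\notin S$. Since $A_0$ records $(u,r)$, the operator $L^{\dagger\otimes2}\Pi_jF_SL^{\otimes2}$ is diagonal in the basis $|u,u'\rangle$. Its entries vanish unless $u_{J_j}=u'_{J_j}$. They lie between $0$ and $|\FF|^{-|S\cap[k]|}$, because a contribution requires $r_i=r_i'$ for all $i\in S\cap[k]$. The diagonal entries of $F_B$ are overlaps of reduced states, so they are nonnegative. Property ($\star$) now gives
\begin{equation}
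0\le|C|^{-2}\tr\big[L^{\dagger\otimes2}\Pi_jF_SL^{\otimes2}F_B\big]\le|\FF|^{-|S\cap[k]|}\,d^{-|J_j|-b_j}.
\end{equation}
If $0\in S$, we use $F_SL^{\otimes2}F_B=F_{S^c}L^{\otimes2}F_E$ to get the same bound with $S^c$ and $e_j$. The powers of $|\FF|$ add up to $4(1+1/|\FF|)^k\le12$. Thus each normalized state \eqref{eq:sector} contributes at most $48d^{-\mu_j}$ to \eqref{eq:swap}, and \eqref{eq:second} follows.

Abbreviate $\omega_\xi=\omega_\xi(\rho)$. Since $\Ex_\xi\tr\omega_\xi=1$, convexity gives $\Ex_\xi[(\tr\omega_\xi)\log\tr\omega_\xi]\ge0$. As in the entropy gain bound of \cite{BDW}, the operator Jensen inequality then gives
\begin{equation}
H(B|\xi)\ge-\Ex_\xi\tr\omega_\xi\log\omega_\xi\ge-\tr\rho\log\Ex_\xi G_\xi^\dagger(\omega_\xi\otimes\one)G_\xi\ge-\Ex_a\log\Big(64\sum_jd^{-\mu_j}\pi_j(a)\Big).
\end{equation}
The last step uses \eqref{eq:second} and operator monotonicity. Bounding the sum by $t+1$ times its largest term proves the lower bound.

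\emph{Upper bound.} Put $\beta(a)=\min_j\{mb_j-\log\pi_j(a)\}$, which lies in $[0,m\ell]$. For fixed $\xi$, property ($\star$) shows that $G_\xi$ maps all vectors with a given value of $a_{J_j}$ into one subspace $B'\otimes E$ with $\dim B'=d^{b_j}$. For an integer $0\le\nu\le m\ell$, consider all pairs $(j,a_{J_j})$ with $d^{b_j}\le2^\nu\pi_j(a)$. Let $\Gamma_{\nu,\xi}$ project onto the span of their subspaces $B'$. These projectors increase with $\nu$, have rank at most $(t+1)2^\nu$, and end with $\one_B$.

The operator $\Ex_\xi G_\xi^\dagger\Gamma_{\nu,\xi}G_\xi$ lies between $0$ and $\one$. It acts as the identity on the subspace where $\beta(a)\le\nu$, so it dominates the projector onto that subspace. Now measure $B$ with the projectors $\Gamma_{\nu,\xi}-\Gamma_{\nu-1,\xi}$, where $\Gamma_{-1,\xi}=0$. The outcome is stochastically dominated by $\lceil\beta(a)\rceil$. Pinching does not decrease entropy, so
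\begin{equation}
H(B|\xi)\le\log(m\ell+1)+\log(t+1)+\Ex_a\beta(a)+1 .
\end{equation}
The statements for $E$ follow by complementation.
\end{proof}

\begin{proposition}\label{prop:single}
For an admissible marked circuit, the quantities $\Qo(\cG)$, $\Po(\cG)$, $\Qo(\cG^c)$, $\Po(\cG^c)$ equal $mq_1$, $mp_1$, $mq_1'$, $mp_1'$, respectively, up to $O(\log m)$.
\end{proposition}

\begin{proof}
Consider the maximally mixed input with a fixed value of $a_{J_j}$. For each $V$, the circuit then receives a maximally mixed state with fixed values on $J_j$. The coherent information is therefore $m\phi(J_j)$. Such an input is a mixture of inputs of the same kind for any larger index, and also a mixture of pure inputs, which have $I_c=0$. By \eqref{eq:def}, this gives all four lower bounds.

Lemma~\ref{lem:entropy} gives $I_c\le m\max_j(b_j-\mu_j)+O(\log m)=mq_1+O(\log m)$, and likewise for $\cG^c$. By \eqref{eq:HL1} and Proposition~\ref{prop:circuit} with trivial $\cS$,
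\begin{equation}
\Po(\cG)\le m\min\{p,q_1+q_1'\}+O(\log m),
\end{equation}
and likewise for $\cG^c$. This settles the case $t>0$.

If $t=0$, we may assume $\phi(\emptyset)\ge0$ by symmetry. Then $q_1=p_1=\phi(\emptyset)$ and $q_1'=p_1'=0$, so only $\Po(\cG^c)$ remains to be bounded. Lemma~\ref{lem:entropy} gives $H(E|\xi)\ge\log|E|-6$ for every input. Hence $I(X:E|\xi)\le6$ for every ensemble, and $\Po(\cG^c)\le6$.
\end{proof}

\subsection{Capacities with erasure assistance}

Let $\cE$ be the $50\%$ erasure channel with input dimension $|\FF|^2=O(m^4)$.

\begin{proposition}\label{prop:unlock}
We have $\Qo(\cG\otimes\cE^{\otimes k})\ge mq-O(1)$ and $\Po(\cG\otimes\cE^{\otimes k})\ge mp-O(1)$.
\end{proposition}

\begin{proof}
For an initial set $J$, define an input $\zeta_J$ as follows. If share $i$ belongs to a register in $J$, then $A_i$ is maximally entangled with the input of the $i$th erasure channel. All other systems are maximally mixed.

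Let $S$ be the set of entangled shares that are not erased, and let $W_S$ be the corresponding outputs. Since $\cE^c=\cE$,
\begin{equation}\label{eq:unlock}
I_c(\zeta_J,\cG\otimes\cE^{\otimes k})=\Ex_S\big[H(B|W_S\xi)-H(E|W_S\xi)\big].
\end{equation}
The marginal on $A$ is maximally mixed, so $V$ is uniform. Its factors on $S$ can be transposed to $W_S$, where they do not affect \eqref{eq:unlock}. Its other factors act on maximally mixed systems. Since $A_0$ records $(u,r)$, the state of $CW_S$ given $V$ is, up to that unitary on $W_S$,
\begin{equation}
\Ex_{u,r}\ |u\rangle\langle u|\otimes\bigotimes_{i\in S}|f_i(u),r_i\rangle\langle f_i(u),r_i| ,
\end{equation}
with $u$ and $r$ uniform. By Hoeffding's inequality, $S$ contains at least $m$ shares of every register in $J$, except with probability at most $\ell\exp(-m/2)$. When it does, $W_S$ reveals exactly $u_J$, and the difference in \eqref{eq:unlock} equals $m\phi(J)$ by ($\star$). In every case its modulus is at most $\ell m$. Thus the coherent information of $\zeta_J$ is $m\phi(J)+O(1)$, which proves the first bound.

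If $J\subseteq J'$, then $\zeta_J$ is obtained from $\zeta_{J'}$ by applying random Pauli operators to some erasure inputs. Each of these operators leaves the coherent information unchanged. By \eqref{eq:def}, the resulting ensemble has private information $m(\phi(J)-\phi(J'))+O(1)$.
\end{proof}

For the matching upper bound, fix
\begin{equation}
w_0=\lceil\sqrt m\rceil,\qquad\cH=\cE^{\otimes w_0}.
\end{equation}
Let $\cG_1,\dots,\cG_n$ be locked versions of circuits $\cM_1,\dots,\cM_n$ with at most $\ell$ registers each. We apply $\cG_i\preceq\cM_i$ and Proposition~\ref{prop:circuit} with $w=mw_0$. For all $n,n_0\ge0$, this gives
\begin{equation}\label{eq:upper}
Q\Big(\bigotimes_{i=1}^n\cG_i\otimes\cH^{\otimes n_0}\Big)\le m\sum_{i=1}^nq(\cM_i)+\epsilon_m(mn+n_0+m),\qquad\epsilon_m=O(m^{-1/4}\log m).
\end{equation}
The same bound holds with $P$ and $p$ in place of $Q$ and $q$. The mirror images of \eqref{eq:upper} and Proposition~\ref{prop:unlock} follow by complementation.

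\section{Profiles of quantum channels}\label{sec:channels}

\subsection{Realizing the cone}

A direct sum takes maxima, so we first write a target profile as a maximum.

\begin{lemma}\label{lem:max}
Every nonzero integer point of $\Cch$ is the coordinatewise maximum of the nominal profiles of at most four admissible marked circuits.
\end{lemma}

\begin{proof}
Let the point be $(q_1,p_1,q,p\mid q_1',p_1',q',p')$. Put $a=p_1-q_1$, $x=q-q_1$, $y=p-q$ and $z=\min\{x,y\}$.

First take $\cI^{\otimes q_1}\otimes\cR^{\otimes a}$, with $t=1$ and with $J_1$ consisting of the first register of every block. The visible values of $\phi$ are $q_1,-a,0$. This circuit is admissible, with nominal profile $(q_1,p_1,q_1,p_1\mid a,a,a,a)$. Next take
\begin{equation}
\cI^{\otimes q_1}\otimes(\cI\otimes\cZ^c)^{\otimes z}\otimes(\cR^c)^{\otimes(x-z)}\otimes\cR^{\otimes(y-z)}
\end{equation}
with $t=0$. Its nominal profile is $(q_1,q_1,q,p\mid0,0,y,\max\{x,y\})$.

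We have $a\le q_1'$ and $y\le q'\le p'$ by \eqref{eq:A} and \eqref{eq:B}, and $x\le p'$ by \eqref{eq:C}. So both profiles are dominated by the target, and together they attain its unprimed coordinates. The mirror construction attains the primed coordinates. Empty circuits are omitted.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:channels}]
Rational points are dense in $\Cch$. It therefore suffices to approximate $\lambda v$, where $\lambda>0$ and $v$ is a nonzero integer point with coordinates $q_1,\dots,p'$. Let $\cG_j$ be the locked versions of the circuits $\cM_j$ from Lemma~\ref{lem:max}. Implicit constants may now depend on $\lambda$ and $v$.

Put $\eta=\lambda/m$. Let $\tilde\cG_j$ be the flagged mixture that applies $\cG_j$ with probability $\eta$, in which case we call it active. Otherwise it measures its input in the computational basis and publishes the result. We show that the profile of
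\begin{equation}\label{eq:Nm}
\cN_m=\cH\oplus\bigoplus_j\tilde\cG_j
\end{equation}
tends to $\lambda v$ as $m\to\infty$. By symmetry, it is enough to treat the unprimed coordinates.

\emph{Single-letter quantities.} For every input, $I_c(\rho,\tilde\cG_j)=\eta I_c(\rho,\cG_j)$ and $I_c(\rho,\cH)=0$. Convergence follows from (F1) and Proposition~\ref{prop:single}.

\emph{Upper bounds.} The channel $\cN_m^{\otimes n}$ is a direct sum of flagged mixtures. Apart from public measurements, each component has the form appearing in \eqref{eq:upper}. In each mixture, the expected number of active uses is at most $\eta n$. By (F1),
\begin{equation}
\Qo(\cN_m^{\otimes n})\le n\lambda q+\epsilon_m(\lambda n+n+m).
\end{equation}
Thus $Q(\cN_m)\le\lambda q+(\lambda+1)\epsilon_m$. The same argument applies to $P$.

\emph{Lower bounds.} The sender does not know which uses will be active, so she spreads one input over $g=\lceil m^{3/4}\rceil$ uses of $\tilde\cG_j$. Given an input $\zeta$ of $\cG_j\otimes\cE^{\otimes k}$, she applies to its system $A$ the isometry
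\begin{equation}
|a\rangle\mapsto|A|^{-(g-1)/2}\sum_{a_1\oplus\dots\oplus a_g=a}|a_1,\dots,a_g\rangle ,
\end{equation}
where $\oplus$ is bitwise addition. Call the result $\tilde\zeta$.

If exactly one use is active, the other measurements leave it with the original input, up to a known Pauli operator. By covariance, the conditional coherent information is then that of $\zeta$. If $i$ uses are active, the conditional coherent information is $O(im)$ in modulus, and it is zero for $i=0$. Indeed, given the public data of the $g$ uses, the two outputs of $\cE^{\otimes k}$ have equal entropy, and the other outputs consist of $O(im)$ qubits. Since $\Ex[i(i-1)]\le g^2\eta^2$, we obtain, uniformly in $\zeta$,
\begin{equation}
I_c(\tilde\zeta,\tilde\cG_j^{\otimes g}\otimes\cE^{\otimes k})=g\eta\,I_c(\zeta,\cG_j\otimes\cE^{\otimes k})+O(g^2/m).
\end{equation}
The map $\zeta\mapsto\tilde\zeta$ is linear, so the same estimate holds for the private information of an ensemble.

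This strategy takes $g+\lceil k/w_0\rceil=g+O(\sqrt m)$ uses of $\cN_m$. By Proposition~\ref{prop:unlock}, it achieves the rates $\lambda q(\cM_j)-o(1)$ and $\lambda p(\cM_j)-o(1)$. Maximizing over $j$ completes the proof.
\end{proof}

\subsection{Examples}

\begin{corollary}\label{cor:examples}
Let $\lambda,\epsilon>0$, and let $\approx$ denote equality up to $\epsilon$. Each of the following holds for some channel $\cN$.
\begin{itemize}
\item[(i)] $\Po(\cN)$, $\Po(\cN^c)$ and $Q(\cN^c)$ are at most $\epsilon$, while each of $Q(\cN)$, $P(\cN)$, $P(\cN^c)$ and $P_E(\cN^c)$ is $\approx\lambda$.
\item[(ii)] $\Po(\cN)$ and $\Po(\cN^c)$ are at most $\epsilon$, each of $Q(\cN)$, $Q(\cN^c)$ and $P(\cN^c)$ is $\approx\lambda$, and $P(\cN)\approx2\lambda$.
\item[(iii)] $Q(\cN)+\Qo(\cN^c)-\Po(\cN)-P(\cN^c)\approx\lambda$.
\end{itemize}
\end{corollary}

\begin{proof}
The points $(0,0,1,1\mid0,0,0,1)$, $(0,0,1,2\mid0,0,1,1)$ and $(0,0,1,1\mid1,1,1,1)$ lie in $\Cch$. The statement about $P_E$ is proved in Appendix~\ref{app:PE}.
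\end{proof}

In (i), both bounds in \eqref{eq:HL2} and the conjectured bound \eqref{eq:conj1} become equalities as $\epsilon\to0$. In (ii), the same happens for both steps of \eqref{eq:conj2}. Example (iii) shows that \eqref{eq:D} fails for channels by an unbounded amount.

\section{Profiles of quantum states}\label{sec:states}

Let $\rho_{AB}$ have a purification on $ABE$, and let $\rho^c=\rho_{AE}$. In the form used in \cite[Section 3]{HL}, the formulas of \cite{DW} are
\begin{equation}
\Do(\rho)=\max\{H(B|X)-H(E|X)\},\qquad\Ko(\rho)=\max\{I(X:B|T)-I(X:E|T)\}.
\end{equation}
Here $X$ is the outcome of a measurement on $A$, and $T$ is obtained from $X$ by a classical channel. Regularizing gives $D_\to$ and $K_\to$.

\begin{lemma}\label{lem:outer}
The profile of every state lies in $\Cst$.
\end{lemma}

\begin{proof}
The relations \eqref{eq:A} are standard, and \eqref{eq:B} and \eqref{eq:C} are \cite[Theorems 3.3 and 3.4]{HL}. Put $I=H(B)-H(E)$. As in the proof of \cite[Theorem 3.3]{HL},
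\begin{equation}
H(B|X)-H(E|X)=I+I(X:E)-I(X:B)\le I+\Ko(\rho^c).
\end{equation}
Thus $q_1\le I+p_1'$. Its regularization is $q\le I+p'$, and for $\rho^c$ it reads $q_1'\le-I+p_1$. Adding the last two inequalities gives \eqref{eq:D}. The mirror images follow by passing to $\rho^c$.
\end{proof}

For states, the sender cannot choose a summand, and averages take the place of maxima.

\begin{lemma}\label{lem:choi}
Let $\cN_j$ be covariant channels with normalized Choi states $\rho_j$, and let $(\lambda_j)$ be a probability distribution. Let $\rho=\sum_j\lambda_j|j\rangle\langle j|\otimes|j\rangle\langle j|\otimes\rho_j$, where each party holds one copy of $j$. Then
\begin{equation}
\Do(\rho)=\sum_j\lambda_j\Qo(\cN_j),\qquad\Ko(\rho)=\sum_j\lambda_j\Po(\cN_j).
\end{equation}
The same holds for $\rho^c$ and the channels $\cN_j^c$.
\end{lemma}

\begin{proof}
The purifying system also holds $j$, so $j$ is public. Given $j$, a measurement on $A$ prepares an ensemble of inputs to $\cN_j$. Conditioning on $j$, and on $T$ in the case of the key, gives the upper bounds.

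Conversely, after reading $j$ the sender can prepare any ensemble whose average is maximally mixed. She takes an optimal input or ensemble for $\cN_j$ and rotates it by a uniformly random element of the covariance group. She includes $j$ and the group element in both $X$ and $T$. This attains the bounds.
\end{proof}

\begin{lemma}\label{lem:sum}
Every point of $\Cst$ is a nonnegative linear combination of nominal profiles of finitely many admissible marked circuits.
\end{lemma}

\begin{proof}
By \eqref{eq:A}, \eqref{eq:D} and their mirror images, there is a number $I$ with
\begin{equation}
\max\{q-p',\,q_1-p_1'\}\le I\le\min\{p-q',\,p_1-q_1'\}.
\end{equation}
Mirror images will now also change the sign of $I$. For a circuit we set $I=\phi(\emptyset)$. We replace the private coordinates by $s=q+q'-p'$ and $s_1=q_1+q_1'-p_1'$ and their mirror images $s'$ and $s_1'$. For a circuit, $s$ and $s'$ are the numbers of blocks $\cI$ and $\cI^c$. With $\alpha=q-q_1\ge0$ and $\gamma=q'-q_1'\ge0$, our point satisfies
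\begin{equation}\label{eq:s}
0\le s_1\le\min\{q_1,\,q_1'+I\},\qquad0\le s\le\min\{q,\,q'+I,\,s_1+\alpha+\gamma\},
\end{equation}
and the mirror images.

\emph{Removing $s_1$ and $s_1'$.} Subtract $\min\{s,s_1\}$ times the circuit $\cI$ and $\max\{s_1-s,0\}$ times the circuit $\cZ$, both with $t=0$. This lowers $I$, $q_1$ and $q$ by $s_1$, and replaces $(s_1,s)$ by $(0,\max\{s-s_1,0\})$. It leaves $q_1',q',s_1',s'$ unchanged. Hence \eqref{eq:s} and its mirror image still hold. After the mirror operation, $s_1=s_1'=0$.

By symmetry, assume that now $I\ge0$. Put $a=q_1-I$ and $c=q_1'$, which are nonnegative by the mirror image of \eqref{eq:s}. The remaining constraints are
\begin{equation}
0\le s\le\bar s:=\min\{I+a+\alpha,\,I+c+\gamma,\,\alpha+\gamma\},\qquad
0\le s'\le\bar s':=\min\{a+\alpha,\,c+\gamma,\,\alpha+\gamma\}.
\end{equation}

\emph{Reduction to maximal $s$ and $s'$.} In a marked circuit we may replace a block $\cI$ by $\cZ$, putting all three new registers into each visible set that contained the old one. This lowers $s$ by one and changes no other coordinate. The mirror operation lowers $s'$. Both preserve the condition $s_1=s_1'=0$, which implies admissibility. We can apply them to any fraction of each term in a decomposition. It therefore suffices to treat $s=\bar s$ and $s'=\bar s'$, using circuits with $s_1=s_1'=0$.

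\emph{Decomposition.} Each of the following circuits has a chain of initial sets with the listed values of $\phi$, obtained by adding one register at a time. All have $s_1=s_1'=0$.
\begin{center}
\begin{tabular}{rllcc}
\toprule
& Circuit & $\phi(J_0),\dots,\phi(J_t)$ & $(I,a,c,\alpha,\gamma)$ & $(s,s')$\\\midrule
1 & $\cI\otimes\cI^c$ & $0,-1$ & $(0,0,1,1,0)$ & $(1,1)$\\
2 & $\cI\otimes\cI^c$ & $0,1$ & $(0,1,0,0,1)$ & $(1,1)$\\
3 & $\cI\otimes\cI\otimes\cI^c$ & $1,0,1$ & $(1,0,0,1,1)$ & $(2,1)$\\
4 & $\cI\otimes\cI^c$ & $0$ & $(0,0,0,1,1)$ & $(1,1)$\\
5 & $\cI\otimes\cR^c$ & $1,0,1$ & $(1,0,0,1,0)$ & $(1,0)$\\
6 & $\cI\otimes\cR$ & $1,0,1$ & $(1,0,0,0,1)$ & $(1,0)$\\
7 & $\cZ$ & $1,0,1$ & $(1,0,0,0,0)$ & $(0,0)$\\
8 & $\cR^c$ & $0,1$ & $(0,1,0,0,0)$ & $(0,0)$\\
9 & $\cR$ & $0,-1$ & $(0,0,1,0,0)$ & $(0,0)$\\
10 & $\cR^c$ & $0$ & $(0,0,0,1,0)$ & $(0,0)$\\
11 & $\cR$ & $0$ & $(0,0,0,0,1)$ & $(0,0)$\\\bottomrule
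\end{tabular}
\end{center}
Go through the rows in order. Each time, subtract the largest multiple that keeps $(I,a,c,\alpha,\gamma)$ nonnegative. Rows 7--11 ensure that nothing is left. We must check that each subtraction lowers $(\bar s,\bar s')$ by the same multiple of the last column.

Rows 1 and 2 lower every term of both minima at rate one. Afterwards $c\alpha=a\gamma=0$. Row 3 is used only if $\alpha,\gamma>0$, and hence $a=c=0$. It lowers every term of $\bar s$ at rate two, and $\bar s'=\min\{\alpha,\gamma\}$ at rate one. Row 4 is used only if in addition $I=0$, and then $\bar s=\bar s'=\min\{\alpha,\gamma\}$.

At this point $\alpha\gamma=c\alpha=a\gamma=0$. So $\bar s'=0$ and $\bar s=\min\{I,\alpha+\gamma\}$. Rows 5 and 6 lower $\bar s$ at rate one until it vanishes, and both minima then remain zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:states}]
One inclusion is Lemma~\ref{lem:outer}. For the other, use Lemma~\ref{lem:sum} to write $v\in\Cst$ as a combination of nominal profiles of circuits $\cM_j$, with coefficients $\lambda_j\ge0$. For large $m$, let $\rho_m$ be the state of Lemma~\ref{lem:choi} that gives weight $\lambda_j/m$ to the locked circuit $\cG_j$ and the remaining weight to $\cH$. Its single-letter quantities converge to those of $v$ by Proposition~\ref{prop:single}.

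Lemma~\ref{lem:choi} also applies to tensor powers, and gives
\begin{equation}
\Do(\rho_m^{\otimes n})=\Ex\,\Qo\Big(\bigotimes_j\cG_j^{\otimes n_j}\otimes\cH^{\otimes n_0}\Big).
\end{equation}
The counts are multinomial, with $\Ex n_j=n\lambda_j/m$. By \eqref{eq:upper}, $D_\to(\rho_m)\le\sum_j\lambda_jq(\cM_j)+O(\epsilon_m)$.

For the lower bound, fix a large $m$ and let $n\to\infty$. With probability tending to one, there are $n_0w_0\ge n\sqrt m/2$ erasure channels, while opening all the locks takes $O(m\sum_jn_j)=O(n)$ of them. The implicit constants do not depend on $m$. We can then apply Proposition~\ref{prop:unlock} to each locked circuit separately. On the remaining event we use $\Qo\ge0$. This gives $D_\to(\rho_m)\ge\sum_j\lambda_jq(\cM_j)-O(1/m)$.

The same argument applies to $K_\to$ and to $\rho_m^c$. Hence the profile of $\rho_m$ tends to $v$.
\end{proof}

\section{Outlook and open problems}\label{sec:outlook}

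Our theorems concern closures, and the dimensions of our examples grow as the error shrinks. They leave room for bounds that depend on the dimension, and for rigidity when a capacity vanishes exactly. It would be interesting to know which boundary points of the two cones are attained, and how large the dimension in Corollary~\ref{cor:examples}(i) must be.

One can also enlarge the profile. We have controlled $P_E$ on one ray only. In particular, we have not determined whether the term $Q(\cN^c)$ in \eqref{eq:HL2} has the optimal coefficient. Including $P_E$, the classical capacity, or the capacities with symmetric side channel assistance would show how far the remaining bounds of \cite{HL} can be improved.

\appendix
\section{The entanglement-assisted private information}\label{app:PE}

We complete the proof of Corollary~\ref{cor:examples}(i). For $v=(0,0,1,1\mid0,0,0,1)$, the only circuit produced by Lemma~\ref{lem:max} is $\cR^c$ with $t=0$. Let $\cG$ be its locked version, and let $\cN_m$ be as in \eqref{eq:Nm}. The bound \eqref{eq:HL2} gives $\liminf_mP_E(\cN_m^c)\ge\lambda$.

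Public measurements and $\cH$ contribute nothing to $I(R:E)-I(R:B)$. Conditioning on the public labels therefore gives $P_E(\cN_m^c)\le(\lambda/m)P_E(\cG^c)$. It remains to show that $P_E(\cG^c)\le m+7$. We have
\begin{equation}
I(R:E|\xi)-I(R:B|\xi)=\big[H(E|\xi)-H(B|\xi)\big]+\big[H(BR|\xi)-H(ER|\xi)\big].
\end{equation}
The first bracket is at most $6$ by Lemma~\ref{lem:entropy}.

For the second, fix $V$ and purify the state of $RC$ by a system $R'$. This state is independent of $\theta$, and the bracket becomes $\Ex_\theta[H(ER')-H(BR')]$. Here $E$ is the first register $X$, and $B$ is the rotated second register $Y$. Let $\sigma=\sum_x|x\rangle\langle x|\otimes\sigma^x_{YR'}$ be the input on $CR'$ with $X$ dephased. Then $H(ER')\le H(\sigma_{XR'})$.

For $x'\ne x$, the operator $\mathsf P_x^\dagger\mathsf P_{x'}$ is a uniformly random Pauli operator up to a phase. Operator concavity and monotonicity of the logarithm give
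\begin{equation}
\Ex_\theta H(BR')\ge-\sum_x\tr\sigma^x_{YR'}\log\big(\sigma^x_{YR'}+\one\otimes\sigma_{R'}/d\big)
\ge-\sum_x\tr\sigma^x_{R'}\log\big(d\,\sigma^x_{R'}+\sigma_{R'}/d\big),
\end{equation}
where we used $\sigma^x_{YR'}\le d\,\one\otimes\sigma^x_{R'}$. The operators in the last logarithm have total trace $d+1$. By nonnegativity of relative entropy, the right side is at least $H(\sigma_{XR'})-\log(d+1)$. The second bracket is therefore at most $m+1$, as required.

\end{document}
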